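\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\D}{D}
\DeclareMathOperator{\BR}{BR}
\DeclareMathOperator{\Solve}{Solve}

\begin{document}
\title{Single-Cut Accuracy Certificates at Optimal Local Rates\\ via Contracted Primal-Dual Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}
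\maketitle

\begin{abstract}
Burns and Liang showed that three-average acceleration certifies an $\varepsilon$-solution of an $L$-smooth composite problem with $\tilde\cO(\sqrt{ML/\varepsilon})$ gradients and regularized linear minimizations, where $M$ is the maximum of the regularizer over the domain. We show that, with the same oracles and in every norm, $\cO(1+(w_*M)^{1/4}\sqrt{L/\varepsilon})$ calls suffice, where $w_*\le M$ is the value of the regularizer at a solution. Moreover, the certificate is a \emph{single} cutting plane, taken at the output. The method extends to H\"older gradients and unbounded domains, where $M$ is replaced by a maximum over best responses only, and it adapts to all problem constants at an additive logarithmic cost. We prove a matching lower bound for every deterministic method with a valid stopping rule, on the Euclidean ball and on the entropic simplex. Finally, we show that in every geometry a valid deterministic stopping rule implies a cutting-plane certificate.
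\end{abstract}

\section{Introduction}
A first-order method may hold an accurate solution long before it can prove that it does. This work determines the length of that delay. We consider the composite problem
\begin{equation}\label{eq:prob}
\phi_*=\min_{x\in\R^n}\{\phi(x):=f(x)+h(x)\},
\end{equation}
where $f$ is convex and $L$-smooth for a norm $\|\cdot\|$, and $h$ is closed, proper and convex with domain $X$. Following Burns and Liang~\cite{BL26}, we are given a regularizer $w\ge0$ that is $1$-strongly convex on $X$, together with the generalized linear minimization oracle (GLMO)
\begin{equation}\label{eq:glmo}
(s,\alpha)\ \longmapsto\ \argmin_{x\in X}\{\inner{s}{x}+h(x)+\alpha w(x)\}.
\end{equation}
Two numbers describe the size of the problem:
\[
M:=\sup_{x\in X}w(x),\qquad w_*:=\min\{w(x):\phi(x)=\phi_*\}.
\]
The second is much smaller than the first when the regularizer is centered at a good guess, or when the domain is only a loose bound on the solution.

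The main result of~\cite{BL26}, Theorem~5.1, states that three-average acceleration (TAA) finds a computable accuracy certificate in $\tilde\cO(1+\sqrt{ML/\varepsilon})$ iterations. As in~\cite{NOR10}, the certificate averages the cutting planes of the whole run. For such certificates, the logarithm can be removed by the methods of Nesterov~\cite{Nes05} and Tseng~\cite{Tse08}, and knowledge of $L$ by universal methods~\cite{Nes15,GN18}. The benchmark for a general pair $(h,w)$ is therefore $\cO(\sqrt{ML/\varepsilon})$. The same methods already reach an $\varepsilon$-solution after $\cO(\sqrt{w_*L/\varepsilon})$ iterations, but this gives no stopping rule because $w_*$ is unknown.

The closest results concern small gradients. Regularization makes the gradient small at the optimal rate up to a logarithm~\cite{Nes12}. The logarithm is removed by first decreasing the objective and then the gradient~\cite{KF21,NGGD21}, or by accumulating regularizers over stages of decreasing length~\cite{LOZ23}. In the Euclidean setting with quadratic $w$, composite versions~\cite{LPR21,LOZ23} find a subgradient of $\phi$ of norm $\cO(L\sqrt{w_*}/k^2)$. Multiplying by the diameter gives the rate of this paper in that special case. Non-Euclidean extensions~\cite{KPO23,YY26,PSM26} bound the dual norm of $\nabla f$, which need not be small at a constrained solution. To our knowledge, no such bound was available for a general pair $(h,w)$ accessed through~\eqref{eq:glmo}.

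In other directions, \cite{GW26} shows that guarantees for unconstrained Euclidean methods carry implicit dual certificates, and \cite{Gla26} studies compressed certificates. For particular domains that do not match the norm, methods with heavier iterations improve the exponent of $\varepsilon$~\cite{LGD26,MBGM26}.

\begin{table}[t]
\centering
\begin{tabular}{llll}
\toprule
\textbf{Result}&\textbf{Geometry}&\textbf{Certificate}&\textbf{Complexity}\\
\midrule
TAA \cite{BL26}&any&averaged cuts&$\tilde\cO(M^{1/2}\sqrt{L/\varepsilon})$\\
\cite{Nes05,Tse08,Nes15}&any&averaged cuts&$\cO(M^{1/2}\sqrt{L/\varepsilon})$\\
From \cite{LPR21,LOZ23}&Euclidean&single cut&$\cO((w_*M)^{1/4}\sqrt{L/\varepsilon})$\\
\midrule
Corollary~\ref{cor:main}&any&single cut&$\cO((w_*M)^{1/4}\sqrt{L/\varepsilon})$\\
Theorem~\ref{thm:lower}&ball, simplex&any stopping rule&$\Omega((w_*M)^{1/4}\sqrt{L/\varepsilon})$\\
\bottomrule
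\end{tabular}
\caption{Certificate complexities for smooth $f$, starting from the minimizer of $w$. Additive constants are omitted. The lower bound is for deterministic methods in high dimension.}
\label{tab:intro}
\end{table}

\medskip
\noindent\textbf{Our contributions}
We introduce contracted three-average acceleration (CTAA), which improves the guarantee for TAA in three ways (see Table~\ref{tab:intro}). First, $M$ is replaced by the geometric mean $\sqrt{w_*M}$, with no logarithmic factor. Second, the certificate is one cut at the output, so it can be checked with one gradient and one GLMO call. Third, the assumptions are weaker: the gradient may be only H\"older continuous, $X$ and $w$ may be unbounded, and no problem constant has to be known. We then prove that the dependence on $L$, $\varepsilon$, $w_*$ and $M$ is optimal. In particular, on the entropic simplex with $w_*=\cO(1)$, finding a solution has dimension-free cost, while certifying it costs an additional factor of order exactly $(\log n)^{1/4}$. When $w_*$ is comparable to $M$, our bound has the classical order, and the gain is in the form of the certificate.

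\medskip
\noindent\textbf{Outline}
Section~\ref{sec:prelim} fixes the assumptions. Section~\ref{sec:solve} describes the subroutine, and Section~\ref{sec:ctaa} presents CTAA and the main theorem. Section~\ref{sec:lower} treats arbitrary stopping rules. Section~\ref{sec:examples} revisits the examples of~\cite{BL26}, and Section~\ref{sec:conclusion} concludes. Complete proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}
We write $\ell_f(\cdot;y)=f(y)+\inner{\nabla f(y)}{\cdot-y}$ and $\D_f(x\|y)=f(x)-\ell_f(x;y)$. The dual norm is $\|\cdot\|_*$, the unit simplex is $\Delta^n$, and $\log_+=\max\{\log,0\}$. We make the following assumptions.
\begin{itemize}
\item[(A1)] $f:\R^n\to\R$ is convex and differentiable, and for some $L>0$ and $\nu\in(0,1]$,
\[
\D_f(x\|y)\le\frac L2\|x-y\|^{1+\nu}\qquad\forall x,y\in X.
\]
\item[(A2)] $h$ is closed, proper and convex, and $h(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. The last condition holds whenever $X$ is bounded.
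\item[(A3)] $w:\R^n\to[0,\infty]$ is closed and finite on $X$, and for $x,y\in X$ and $\lambda\in[0,1]$,
\[
w(\lambda x+(1-\lambda)y)\le\lambda w(x)+(1-\lambda)w(y)-\tfrac12\lambda(1-\lambda)\|x-y\|^2.
\]
\end{itemize}
Throughout, $p:=2/(1+3\nu)$, so $p=1/2$ in the smooth case $\nu=1$. An \emph{oracle call} is an evaluation of $(f,\nabla f)$ or of~\eqref{eq:glmo} with $\alpha\ge0$. Values of $h$ and $w$ are available. Corollary~\ref{cor:main} uses only $\alpha>0$, as in~\cite{BL26}.

For $x\in X$, the set of \emph{best responses} $\BR(x)$ is the set of minimizers of $\inner{\nabla f(x)}{\cdot}+h$. By (A2), both $\BR(x)$ and the solution set of~\eqref{eq:prob} are nonempty and compact.

\begin{definition}[Certificate]\label{def:cert}
Let $x\in X$ and let $m$ be a convex combination of linearizations of $f$. The pair $(x,m)$ is an \emph{$\varepsilon$-certificate} if $\phi(x)-\min(m+h)\le\varepsilon$. It is a \emph{single-cut} certificate if $m=\ell_f(\cdot;x)$, in which case the left-hand side is the Wolfe gap
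\[
S(x):=\max_{u\in X}\{\inner{\nabla f(x)}{x-u}+h(x)-h(u)\}.
\]
\end{definition}
Since $m\le f$, a certificate proves that $x$ is an \emph{$\varepsilon$-solution}, that is, $\phi(x)-\phi_*\le\varepsilon$. The certificate of~\cite[Definition 2.4]{BL26} is Definition~\ref{def:cert} with tolerance $\varepsilon/2$ and with $h+\alpha w$ in place of $h$, where $\alpha\le\varepsilon/(2M)$.

Our analysis interpolates between the primal gap and the Wolfe gap. For $x,u\in X$ and $r\in(0,1]$, define the \emph{secant gap}
\[
G_r(x;u):=\frac{f(x)-f(x+r(u-x))}{r}+h(x)-h(u),
\]
and let $G_0(x;u)$ be its limit as $r\downarrow0$. Then $\max_uG_1(x;u)=\phi(x)-\phi_*$ and $\max_uG_0(x;u)=S(x)$. The following facts are proved in Appendix~\ref{app:tech}.

\begin{lemma}\label{lem:basic}
For $x,u\in X$ and $0<t\le r\le1$:
\begin{itemize}
\item[a)] $G_r(x;u)\le G_t(x;u)$;
\item[b)] $rG_r(x;u)\le\phi(x)-\phi(x+r(u-x))\le\phi(x)-\phi_*$;
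\item[c)] $G_0(x;u)\le G_r(x;u)+\frac L2r^\nu\|u-x\|^{1+\nu}$;
\item[d)] $\|u-x\|^2\le4(w(u)+w(x))$.
\end{itemize}
\end{lemma}

\section{A Three-Average Subroutine}\label{sec:solve}
Algorithm~\ref{alg:solve} performs the three averages of TAA with decreasing weights and decreasing regularization. It is a form of the known accelerated dual averaging scheme~\cite{Tse08,GN18}, and its H\"older analysis follows the idea of~\cite{Nes15}. In place of a line search, it doubles the horizon until a certificate test is passed. Every call starts from the same point $y_0\in X$.

\begin{algorithm}[H]
\caption{$\Solve(F,\gamma,\beta,B)$, for the objective $\Phi=F+h+\gamma w$}\label{alg:solve}
\begin{algorithmic}
\FOR{$N=1,2,4,\dots$}
\STATE Set $z_0=y_0$ and $m_0=0$. For $k=1,\dots,N$, with $\lambda_k=\frac2{k+1}$ and $A_k=\frac{k(k+1)}{N(N+1)}$, compute
\begin{align*}
\tilde z_k&=(1-\lambda_k)y_{k-1}+\lambda_kz_{k-1},\\
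m_k&=(1-\lambda_k)m_{k-1}+\lambda_k\ell_F(\cdot;\tilde z_k),\\
z_k&=\argmin_{z\in X}\{m_k(z)+h(z)+(\gamma+\beta/A_k)w(z)\},\\
y_k&=(1-\lambda_k)y_{k-1}+\lambda_kz_k.
\end{align*}
\STATE If $\Phi(y_N)\le m_N(z_N)+h(z_N)+(\gamma+\beta)w(z_N)+2\beta B$, return $y_N$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:solve}
Let $F$ satisfy (A1) with constant $L_F$. Let $\gamma\ge0$ and $\beta,B>0$, with $B\ge w(y_0)$. Set $K=8L_FB^{(\nu-1)/2}/\beta$. After at most $4\max\{1,K^p\}$ inner iterations in total, Algorithm~\ref{alg:solve} returns $v\in X$ with
\begin{equation}\label{eq:solve}
\Phi(v)\le\Phi(u)+\beta(w(u)+2B)\qquad\forall u\in X.
\end{equation}
\end{proposition}
The proof is in Appendix~\ref{app:solve}.

\section{A Contracted Three-Average Method}\label{sec:ctaa}
By Lemma~\ref{lem:basic}(b), a point with primal gap $r\varepsilon$ has all its secant gaps at scale $r$ bounded by $\varepsilon$. We want to carry such a bound down to scale $0$. The next lemma roughly halves the scale. It requires an approximate minimizer over a contracted copy of the domain, which is the subproblem of the contracting-point methods of Doikov and Nesterov~\cite{DN23}.

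\begin{lemma}[Contraction]\label{lem:contract}
Let $\hat w:X\to[0,\infty)$ be convex, $x\in X$, $r\in(0,1)$ and $\alpha,\beta>0$. Put $t=r/2$, $r^+=r/(2-r)$ and $\alpha^+=\alpha+\beta$. Suppose that $v\in X$ satisfies
\begin{equation}\label{eq:sub}
G_t(x;v)-\alpha^+\hat w(v)\ge G_t(x;u)-(\alpha^++\beta)\hat w(u)\qquad\forall u\in X,
\end{equation}
and let $x^+=x+t(v-x)$. Then:
\begin{itemize}
\item[a)] if $G_r(x;\cdot)\le\alpha\hat w$ on $X$, then $G_{r^+}(x^+;\cdot)\le\alpha^+\hat w$ on $X$;
\item[b)] $\phi(x^+)+\alpha^+\hat w(x^+)\le\phi(x)+(\alpha+2\beta)\hat w(x)$.
\end{itemize}
\end{lemma}

The error $\beta$ enters additively, although the scale shrinks geometrically. Meanwhile the subproblems become easier, because $u\mapsto f(x+t(u-x))/t$ satisfies (A1) with constant $Lt^\nu$. The stages therefore have a summable cost. In this respect contraction plays the role that accumulated quadratic regularization plays in~\cite{LOZ23}.

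Algorithm~\ref{alg:ctaa} combines these steps with two guesses: $W$ for $w_*$, and $B$ for the value of $w$ at a best response. When a round fails, the failed test shows which guess is too small.

\begin{algorithm}[H]
\caption{CTAA}\label{alg:ctaa}
\begin{algorithmic}
\REQUIRE $\varepsilon>0$, $y_0\in X$, and $B_0\ge W_0>0$ with $W_0\ge w(y_0)$. Set $(W,B)=(W_0,B_0)$, $\eta=\varepsilon/48$.
\STATE \textbf{Start of a round.} Set $\theta=\sqrt{W/B}$, $\gamma=\eta\theta/(4W)$ and $x_0=\Solve(f,\gamma,\gamma,W)$. Define
\[
r_j=\frac{\theta}{\theta+2^j},\qquad t_j=\frac{r_j}2,\qquad
\alpha_j=\frac\eta B\Big(2-\frac1{j+1}\Big),\qquad\beta_j=\frac{\eta}{B(j+1)(j+2)}.
\]
\FOR{$j\ge0$}
\STATE \textbf{1.} Compute $u_j\in\BR(x_j)$. If $G_0(x_j;u_j)\le\varepsilon$, return $x_j$.
\STATE \textbf{2.} If $w(u_j)>B$, double $B$ and start a new round.
\STATE \textbf{3.} If $G_{r_j}(x_j;u_j)>\varepsilon/2$ or $w(x_j)>12B$, double $W$, then replace $B$ by $\max\{B,W\}$, and start a new round.
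\STATE \textbf{4.} With $F_j(u)=f(x_j+t_j(u-x_j))/t_j$, compute
\[
v_j=\Solve(F_j,\alpha_{j+1},\beta_j,B),\qquad x_{j+1}=x_j+t_j(v_j-x_j).
\]
\ENDFOR
\end{algorithmic}
\end{algorithm}

The method stores a constant number of vectors and queries $f$ only on $X$. It does not use $L$, $\nu$, $w_*$, $M$, or the norm. To state its complexity, let $\phi_0=\inf\{\phi(u):w(u)\le W_0\}$ and
\begin{equation}\label{eq:Mbr}
M_{\rm br}:=\sup\{w(u):\ u\in\BR(x),\ \phi(x)\le\phi_0+\varepsilon\}.
\end{equation}
Every solution is a best response to itself, so $w_*\le M_{\rm br}\le M$.

\begin{theorem}\label{thm:main}
Assume (A1)--(A3) and $M_{\rm br}<\infty$. Let $\bar W=\max\{W_0,w_*\}$ and $\bar M=\max\{B_0,M_{\rm br}\}$. Algorithm~\ref{alg:ctaa} returns $x\in X$ with $S(x)\le\varepsilon$ after at most
\[
C_\nu\left[1+\left(\frac{L\,\bar W^{\nu/2}\,\bar M^{1/2}}{\varepsilon}\right)^{\frac2{1+3\nu}}+\log_+\frac{\varepsilon}{L\,W_0^{\nu/2}B_0^{1/2}}\right]
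\]
oracle calls, where $C_\nu$ depends only on $\nu$.
\end{theorem}

\noindent\textbf{Proof Sketch.}
Take $\nu=1$ and correct guesses. The first call reaches primal gap $\cO(\theta\varepsilon)$ at cost $\cO(\sqrt{LW/(\theta\varepsilon)})$. Lemma~\ref{lem:contract} then carries the secant bound from scale $\theta$ towards $0$ at total cost $\cO(\sqrt{\theta LB/\varepsilon})$. The choice of $\theta$ balances the two terms. A guess is doubled only when it is too small, and the cost bounds of successive rounds grow geometrically. See Appendix~\ref{app:ctaa}.

\medskip
The logarithmic term pays only for very small initial guesses, and it vanishes for small $\varepsilon$. In the setting of~\cite{BL26} it can be avoided altogether.

\begin{corollary}\label{cor:main}
Let $\nu=1$, $M<\infty$, $0<\varepsilon\le LM$ and $\alpha=\varepsilon/(2M)$. Run Algorithm~\ref{alg:ctaa} with $h+\alpha w$ in place of $h$, tolerance $\varepsilon/2$, $B_0=M$ and $W_0=\max\{w(y_0),\varepsilon^2/(L^2M)\}$. It calls the GLMO only with positive parameters, and returns a single-cut $\varepsilon$-certificate in the sense of~\cite{BL26} after
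\[
\cO\Big(1+(\bar wM)^{1/4}\sqrt{L/\varepsilon}\Big)
\]
oracle calls. Here $\bar w=\max\{w(y_0),w_*\}\le M$, and $\bar w=w_*$ if $y_0$ minimizes $w$ on $X$.
\end{corollary}

Theorem~\ref{thm:main} can be much stronger than its corollary. Suppose that $w$ is finite and convex on $\R^n$. Since $h^*$ is finite, the map $\BR=\partial h^*\circ(-\nabla f)$ is locally bounded with closed graph, and the level sets of $\phi$ are compact. Hence $M_{\rm br}<\infty$ even when $M=\infty$. If moreover $W_0\ge w_*$, then as $\varepsilon\downarrow0$ the number $M_{\rm br}$ decreases to the largest value of $w$ at a best response to an exact solution. For strictly convex $h$, this limit is $w_*$.

\section{Arbitrary Stopping Rules}\label{sec:lower}
We now ask whether some other kind of certificate could be cheaper. Let $\cF_\nu(L)$ be the class of functions that satisfy (A1) on all of $\R^n$. A \emph{method} is a deterministic procedure that queries $(f,\nabla f)$ at arbitrary points of $\R^n$. It may depend in any way on $h$, $w$, the norm and the numerical parameters below, and only its queries are counted. It is \emph{$\varepsilon$-sound} for a class if, whenever it stops on a function of that class, its output is an $\varepsilon$-solution.

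\begin{theorem}\label{thm:lower}
Let $d\ge1$ be an integer and let $h$ be the indicator of $X$, in either of the following settings:
\begin{itemize}
\item[a)] $\|\cdot\|=\|\cdot\|_2$, $w=\frac12\|\cdot\|_2^2$, $X=\{w\le M\}$, and $d\le n$;
\item[b)] $\|\cdot\|=\|\cdot\|_1$, $X=\Delta^n$, $w(x)=\sum_ix_i\log(nx_i)$ on $X$, $M=\log n$, and $\log n\le d\le n^{1/8}/2$.
\end{itemize}
Let $0<W\le M$ and
\[
0<\varepsilon<\frac{L\,W^{\nu/2}M^{1/2}}{2000\,d^{(1+3\nu)/2}}.
\]
Then every method that is $\varepsilon$-sound for $\cF_\nu(L)$ makes at least $d$ queries on some $f\in\cF_\nu(L)$ with $w_*\le W$.
\end{theorem}

\noindent\textbf{Proof Sketch.}
We smooth the maximum of $d$ adversarially signed linear forms. We then flatten this function below a level that is attained where $w\le W$, but that the first $d$ queries do not reach. The flattened function has $w_*\le W$. A sound method cannot stop on it, because the original function gives the same answers and has much lower values. See Appendix~\ref{app:lower}.

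\medskip
In the stated dimension ranges, this matches Theorem~\ref{thm:main} up to a factor depending only on $\nu$. For $\nu=1$, a method that is \emph{promised} $w_*\le W$ needs only $\cO(1+\sqrt{LW/\varepsilon})$ calls, by Proposition~\ref{prop:solve}. Doing without the promise therefore costs a factor of order $(M/W)^{1/4}$.

The next result explains why arbitrary stopping rules are no more powerful than cutting planes. It holds for every $h$ and every norm; compare~\cite{GW26} for unconstrained Euclidean problems.

\begin{theorem}\label{thm:complete}
Suppose that a method is $(\varepsilon/2)$-sound for $\cF_1(2L)$, and that on $f\in\cF_1(L)$ it stops with output $y$. Then $(y,m)$ is an $\varepsilon$-certificate for some convex combination $m$ of the linearizations of $f$ at the queries and at $y$.
\end{theorem}

Let $T_{\rm opt}(L,\varepsilon)$ and $T_{\rm cert}(L,\varepsilon)$ be the minimax numbers of queries over $\cF_1(L)$ for an $\varepsilon$-solution and an $\varepsilon$-certificate. Theorem~\ref{thm:complete} gives
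\[
T_{\rm opt}(L,\varepsilon)\le T_{\rm cert}(L,\varepsilon)\le T_{\rm opt}(2L,\varepsilon/2)+1.
\]
Thus, in every geometry, each deterministic worst-case rate is also a certificate rate. The separation in Theorem~\ref{thm:lower} appears only when the cost is measured on instances with small $w_*$.

\section{Connections to Games and Fisher Markets}\label{sec:examples}
\noindent\textbf{Matrix games.}
Let $X=\Delta^n$, let $h$ be its indicator, and let $f(x)=L^{-1}\log\sum_i\exp(L(A^\top x)_i)$, where $A$ has entries in $[-1,1]$. This function is $L$-smooth for $\|\cdot\|_1$. The gap $S(x)$ is the amount the minimizing player could gain by deviating against the opponent's logit response to $x$. Given a prior strategy $\pi>0$, take $w=\mathrm{KL}(\cdot\|\pi)$ and $y_0=\pi$. Then $M=\log(1/\min_i\pi_i)$, while $w_*\le\log C$ if some optimal strategy satisfies $x_*\le C\pi$. The bound of Corollary~\ref{cor:main} improves with the quality of the prior. A bound in terms of $M$ alone is smallest for the uniform prior, however informative $\pi$ may be.

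\medskip
\noindent\textbf{Fisher markets.}
In the market example of~\cite{BL26}, the log-prices lie in a box of side $b$, and $w$ is half the squared Euclidean distance to a reference point. Suppose the reference lies in the box, within distance $R$ of an equilibrium. The certificate complexity falls from $\tilde\cO(1+n^{1/2}\sqrt{Lb^2/\varepsilon})$ to $\cO(1+n^{1/4}\sqrt{LRb/\varepsilon})$, and the certificate uses only the demand at the final prices. This example is Euclidean, so its rate can also be derived from~\cite{LPR21,LOZ23}.

\section{Conclusion}\label{sec:conclusion}
For smooth problems, the cost of an accuracy certificate is governed by the geometric mean of the size of a solution and the size of the best responses. CTAA attains this cost with a single cut and with the oracles of TAA, and the bound is tight on the ball and on the simplex.

Several questions remain. Our lower bound covers only deterministic methods. The constants in Algorithm~\ref{alg:ctaa} are large and have not been optimized, and $C_\nu$ diverges as $\nu\downarrow0$. It would also be useful to have a single-loop version, and to identify its dual counterpart in the sense of~\cite{BL26}.

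\appendix
\section{Technical Results}\label{app:tech}
\begin{proof}[\textbf{Proof of Lemma~\ref{lem:basic}}]
Part (a) is the monotonicity of the difference quotients of a convex function. Part (b) follows from $r(h(x)-h(u))\le h(x)-h(x+r(u-x))$. For (c), apply (A1) to the identity
\[
G_0(x;u)-G_r(x;u)=\D_f(x+r(u-x)\|x)/r.
\]
For (d), use (A3) with $\lambda=1/2$ and $w((x+u)/2)\ge0$.
\end{proof}

\section{Three-Average Analysis}\label{app:solve}
\begin{proof}[\textbf{Proof of Proposition~\ref{prop:solve}}]
The point $z_N$ minimizes $m_N+h+(\gamma+\beta)w$, and $m_N\le F$. Hence the stopping test implies~\eqref{eq:solve}. We show that the test is passed whenever $N\ge K^p$. The last horizon is then less than $2\max\{1,K^p\}$, which gives the iteration bound.

Let $A_0=0$ and $a_k=\lambda_kA_k=A_k-A_{k-1}$. Define on $X$
\[
\varphi_k=\ell_F(\cdot;\tilde z_k)+h+\gamma w\le\Phi,\qquad
\Psi_k=A_k(m_k+h+\gamma w)+\beta w,
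\]
so that $\Psi_k=\Psi_{k-1}+a_k\varphi_k$. Put $\psi_0=-\beta w(y_0)$, and $\psi_k=\Psi_k(z_k)$ for $k\ge1$. For all $k\ge0$ and $z\in X$,
\[
\Psi_k(z)\ge\psi_k+\tfrac\beta4\|z-z_k\|^2.
\]
For $k=0$ this is Lemma~\ref{lem:basic}(d). For $k\ge1$ it holds because $z_k$ minimizes the $\beta$-strongly convex function $\Psi_k$. With $d_k=\|z_k-z_{k-1}\|$, we obtain
\begin{equation}\label{eq:lowstep}
\psi_k\ge\psi_{k-1}+\tfrac\beta4d_k^2+a_k\varphi_k(z_k).
\end{equation}
Since $y_k-\tilde z_k=\lambda_k(z_k-z_{k-1})$, assumption (A1) and the convexity of $\varphi_k$ give
\begin{equation}\label{eq:upstep}
A_k\Phi(y_k)\le A_{k-1}\Phi(y_{k-1})+a_k\varphi_k(z_k)+\tfrac{L_F}2A_k\lambda_k^{1+\nu}d_k^{1+\nu}.
\end{equation}
We have $A_k\lambda_k^{1+\nu}\le4k^{1-\nu}/N^2\le4N^{-1-\nu}$. Considering the cases $d_k^2\le B/N$ and $d_k^2>B/N$ shows that $d_k^{1+\nu}\le(B/N)^{(\nu-1)/2}(B/N+d_k^2)$. For $N\ge K^p$, the last term of~\eqref{eq:upstep} is therefore at most
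\[
2L_FB^{(\nu-1)/2}N^{-(1+3\nu)/2}(B/N+d_k^2)\le\tfrac\beta4(B/N+d_k^2).
\]
Subtract~\eqref{eq:lowstep} from~\eqref{eq:upstep} and sum over $k$. This yields
\[
\Phi(y_N)-\psi_N\le\beta w(y_0)+\beta B/4\le2\beta B,
\]
which is the stopping test.
\end{proof}

\section{Contraction Analysis}\label{app:ctaa}
\begin{proof}[\textbf{Proof of Lemma~\ref{lem:contract}}]
a) We have $(1-r^+)(1-t)=1-r$, or equivalently $(1-r^+)t+r^+=r$. Fix $u^+\in X$ and define
\[
u=\frac{(1-r^+)t}{r}\,v+\frac{r^+}{r}\,u^+\in X.
\]
Then $x^++r^+(u^+-x^+)=x+r(u-x)$. Convexity of $h$, used first at $x^+$ and then at $u$, gives
\[
r^+[h(x^+)-h(u^+)]+t[h(x)-h(v)]\le rh(x)-(1-r^+)t\,h(v)-r^+h(u^+)\le r[h(x)-h(u)].
\]
The terms involving $f$ telescope, so
\[
r^+G_{r^+}(x^+;u^+)+tG_t(x;v)\le rG_r(x;u).
\]
Now use~\eqref{eq:sub}, Lemma~\ref{lem:basic}(a), the relation $r=2t$, and the hypothesis:
\begin{align*}
r^+G_{r^+}(x^+;u^+)&\le2tG_r(x;u)-tG_t(x;u)+t(\alpha^++\beta)\hat w(u)-t\alpha^+\hat w(v)\\
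&\le t(\alpha+\alpha^++\beta)\hat w(u)-t\alpha^+\hat w(v)\\
&=\alpha^+[r\hat w(u)-t\hat w(v)].
\end{align*}
Since $\hat w$ is convex and nonnegative, $r\hat w(u)\le t\hat w(v)+r^+\hat w(u^+)$. This proves (a).

b) Apply Lemma~\ref{lem:basic}(b), then~\eqref{eq:sub} with $u=x$, and then the convexity of $\hat w$:
\begin{align*}
\phi(x)-\phi(x^+)\ge tG_t(x;v)&\ge t\alpha^+[\hat w(v)-\hat w(x)]-t\beta\hat w(x)\\
&\ge\alpha^+[\hat w(x^+)-\hat w(x)]-\beta\hat w(x).
\end{align*}
Rearranging gives (b).
\end{proof}

\begin{lemma}\label{lem:round}
Consider a round of Algorithm~\ref{alg:ctaa} with guesses $(W,B)$, and let $Q=LW^{\nu/2}B^{1/2}/\varepsilon$.
\begin{itemize}
\item[a)] Every computed $x_j$ satisfies $\phi(x_j)\le\phi_0+\varepsilon$. Hence Step 2 can end the round only if $B<M_{\rm br}$.
\item[b)] Step 3 can end the round only if $W<w_*$.
\item[c)] The round ends after at most $C'_\nu\max\{1,Q^p\}$ oracle calls, where $C'_\nu$ depends only on $\nu$.
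\end{itemize}
\end{lemma}
\begin{proof}
Throughout the algorithm, $w(y_0)\le W_0\le W\le B$. Thus $\theta\le1$, and Proposition~\ref{prop:solve} applies to every call. The parameters satisfy
\[
r_{j+1}=\frac{r_j}{2-r_j},\qquad r_0\ge\frac\theta2,\qquad r_j\le\theta2^{-j},\qquad
\alpha_{j+1}=\alpha_j+\beta_j,\qquad\frac\eta B=\alpha_0\le\alpha_j\le2\alpha_0.
\]
Let $\hat w=w+2B$. The function $G_{t_j}(x_j;\cdot)$ differs from $-(F_j+h)$ by a constant. Therefore the guarantee~\eqref{eq:solve} for Step 4 is exactly~\eqref{eq:sub}, and Lemma~\ref{lem:contract} applies to each execution of Step 4. For the first call, \eqref{eq:solve} gives
\begin{equation}\label{eq:first}
\phi(x_0)+\gamma w(x_0)\le\phi(u)+4\gamma W=\phi(u)+\eta\theta\qquad\text{whenever }w(u)\le W.
\end{equation}

a) By~\eqref{eq:first}, $\phi(x_0)\le\phi_0+\eta$. If $x_j$ is computed and $j\ge1$, then $x_0,\dots,x_{j-1}$ passed Step 3, so $\hat w(x_i)\le14B$ for $i<j$. Summing Lemma~\ref{lem:contract}(b) gives
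\[
\phi(x_j)\le\phi(x_0)+14B\Big(\alpha_0+2\sum_{i<j}\beta_i\Big)\le\phi_0+43\eta\le\phi_0+\varepsilon.
\]
Consequently $w(u_j)\le M_{\rm br}$ by~\eqref{eq:Mbr}.

b) Suppose that $W\ge w_*$. Taking for $u$ in~\eqref{eq:first} a solution with $w(u)=w_*$ gives $\phi(x_0)-\phi_*\le\eta\theta$ and $w(x_0)\le4W$. By Lemma~\ref{lem:basic}(b),
\[
G_{r_0}(x_0;\cdot)\le\eta\theta/r_0\le2\eta\le\alpha_0\hat w.
\]
Lemma~\ref{lem:contract}(a) and induction give $G_{r_j}(x_j;\cdot)\le\alpha_j\hat w$ for every computed $x_j$. If Step 3 is reached, then $w(u_j)\le B$, and so $G_{r_j}(x_j;u_j)\le3B\alpha_j\le6\eta<\varepsilon/2$.

For the second condition in Step 3, let $P_j=\phi(x_j)-\phi_*+\alpha_j\hat w(x_j)$. Then $P_0\le7\eta$ and $\hat w(x_j)\le P_j/\alpha_j$. By Lemma~\ref{lem:contract}(b),
\[
P_{j+1}\le(1+2\beta_j/\alpha_j)P_j\le(\alpha_{j+1}/\alpha_j)^2P_j.
\]
Hence $\hat w(x_j)\le7\eta\alpha_j/\alpha_0^2\le14B$, that is, $w(x_j)\le12B$. Neither condition in Step 3 holds.

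c) Note that $L\theta^\nu B^{(1+\nu)/2}=Q\varepsilon$. For the first call, the constant of Proposition~\ref{prop:solve} is
\[
K=8LW^{(\nu-1)/2}/\gamma=1536\,Q.
\]
Suppose that Step 4 is executed at index $j$. Then $w(u_j)\le B$ and $w(x_j)\le12B$, so $\|u_j-x_j\|^2\le52B$ by Lemma~\ref{lem:basic}(d). Steps 1 and 3 and Lemma~\ref{lem:basic}(c) yield
\[
\frac\varepsilon2<G_0(x_j;u_j)-G_{r_j}(x_j;u_j)\le\frac L2(\theta2^{-j})^\nu(52B)^{(1+\nu)/2}\le26\cdot2^{-j\nu}Q\varepsilon.
\]
Thus $2^{-j\nu}Q>1/52$, and the round is finite. The function $F_j$ satisfies (A1) with constant $Lt_j^\nu$, and evaluating $(F_j,\nabla F_j)$ takes one oracle call. The constant $K$ for this execution of Step 4 is therefore at most
\[
K_j:=384\,(j+1)(j+2)\,2^{-j\nu}Q,
\]
and $K_j>1$. The number of inner iterations in the round is at most
\[
4\max\{1,(1536\,Q)^p\}+4(384\,Q)^p\sum_{j\ge0}\big[(j+1)(j+2)2^{-j\nu}\big]^p.
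\]
The series converges, and its sum depends only on $\nu$. The number of oracle calls, including those made by the tests, is at most an absolute constant times the number of inner iterations.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
By Lemma~\ref{lem:round}(b), $W\le2\bar W$ at all times. By Lemma~\ref{lem:round}(a) and $\bar W\le\bar M$, also $B\le2\bar M$. Hence every round has
\[
Q\le2\bar Q,\qquad\bar Q:=L\bar W^{\nu/2}\bar M^{1/2}/\varepsilon.
\]
Each new round multiplies $Q$ by at least $2^{\nu/2}$. There are thus finitely many rounds, each of them finite, so the algorithm returns in Step 1. At that point $S(x_j)=G_0(x_j;u_j)\le\varepsilon$.

Let $Q_0$ be the initial value of $Q$. At most $1+2\log_+(1/Q_0)/(\nu\log2)$ rounds have $Q<1$. Over the remaining rounds, the sum of $Q^p$ is at most $(2\bar Q)^p/(1-2^{-p\nu/2})$. Lemma~\ref{lem:round}(c) completes the proof.
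\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:main}}]
The function $h+\alpha w$ satisfies (A2) and has domain $X$. Its GLMO with parameter $\alpha'\ge0$ is~\eqref{eq:glmo} with parameter $\alpha+\alpha'>0$. The minimizer $x^\alpha$ of $\phi+\alpha w$ satisfies $\phi(x^\alpha)+\alpha w(x^\alpha)\le\phi_*+\alpha w_*$, so $w(x^\alpha)\le w_*$. The condition $\varepsilon\le LM$ ensures $W_0\le B_0$.

In Theorem~\ref{thm:main} we now have $\bar M=M$ and $\bar W\le\max\{\bar w,\varepsilon^2/(L^2M)\}$. The logarithmic term is zero because $L\sqrt{W_0M}\ge\varepsilon$. This gives the complexity. The output satisfies
\[
\phi(x)+\alpha w(x)-\min_{u\in X}\{\ell_f(u;x)+h(u)+\alpha w(u)\}\le\varepsilon/2,
\]
which is the certificate of~\cite{BL26} with one cut.
\end{proof}

\section{Stopping Rule Analysis}\label{app:lower}
\subsection{The lower bound}
We use the resisting oracle of Nemirovski and Yudin~\cite{NY83} and the strategy of smoothing it due to Guzm\'an and Nemirovski~\cite{GN15}. We need one family of linear forms that is hard on all sublevel sets of $w$ at once, and a smoothing that loses no logarithm in either norm.

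\begin{lemma}\label{lem:cube}
In both settings of Theorem~\ref{thm:lower}, let $R=\frac1{10}\sqrt{M/d}$. There are vectors $g_1,\dots,g_d$ with $\|g_i\|_*\le1$ such that, for all $\sigma\in\{\pm1\}^d$ and $\tau\in[0,1]$, some $x\in X$ satisfies
\[
w(x)\le\tau^2M,\qquad\sigma_i\inner{g_i}{x}\le-\tau R\quad(i=1,\dots,d).
\]
\end{lemma}
\begin{proof}
In setting (a), take the first $d$ coordinate vectors and $x=-\tau R\sum_i\sigma_ig_i$.

In setting (b), we have $n\ge(2d)^8\ge256$. Let $l=\lfloor M/2\rfloor$ and $b=\lceil d/l\rceil$. Then $M/4\le l\le d$ and $b\le\min\{d,8d/M\}$. We construct $lb\ge d$ vectors with the required property and keep any $d$ of them.

There is a uniform probability space $\Omega$ with $|\Omega|\le16b^4$ that carries four-wise independent uniform signs $\xi=(\xi_1,\dots,\xi_b)$. The standard construction evaluates a random polynomial of degree at most three at $b$ distinct points of a binary field of size at most $2b$, and applies a balanced map to $\{\pm1\}$. For $z\in\R^b$,
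\[
\E\inner{\xi}{z}^2=\|z\|_2^2,\qquad\E\inner{\xi}{z}^4\le3\|z\|_2^4.
\]
H\"older's inequality gives $\E|\inner{\xi}{z}|\ge\|z\|_2/\sqrt3$. The left-hand side is the support function of the compact convex set $\{\E[\psi\xi]:\ \psi:\Omega\to[-1,1]\}$. This set therefore contains the Euclidean ball of radius $1/\sqrt3$.

We have $|\Omega|2^l\le16d^4\sqrt n\le n$. Hence we can label a fraction $\kappa\ge1/2$ of the $n$ coordinates by pairs $(\omega,s)\in\Omega\times\{\pm1\}^l$, using every pair equally often. For $k\le l$ and $i\le b$, let $g_{k,i}$ have entry $s_k\xi_i(\omega)$ at each coordinate labelled $(\omega,s)$, and entry $0$ at unlabelled coordinates. Then $\|g_{k,i}\|_\infty\le1$.

Given signs $\sigma_{k,i}$, choose $\psi_k:\Omega\to[-1,1]$ with $\E[\psi_k\xi_i]=\sigma_{k,i}/\sqrt{3b}$ for all $i$. Let $x$ have entry
\[
\frac1n\prod_{k=1}^l\big(1-\tau s_k\psi_k(\omega)\big)
\]
at each coordinate labelled $(\omega,s)$, and entry $1/n$ elsewhere. Averaging over $s$ shows that $x\in\Delta^n$ and
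\[
\sigma_{k,i}\inner{g_{k,i}}{x}=-\frac{\kappa\tau}{\sqrt{3b}}\le-\tau\sqrt{\frac M{96d}}\le-\tau R.
\]
Finally, $(1+z)\log(1+z)\le z+z^2$ for $z\ge-1$, so
\[
w(x)=\kappa\sum_{k=1}^l\E\big[(1-\tau s_k\psi_k)\log(1-\tau s_k\psi_k)\big]\le l\tau^2\le\tau^2M.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:smooth}
Let $a_1,\dots,a_d$ be linear forms of dual norm at most $1$, and let $\mu>0$. Put $\zeta(s)=s$ for $s\ge0$ and $\zeta(s)=e^s-1$ for $s<0$. Define
\[
H_d=a_d,\qquad H_t=H_{t+1}+\mu\,\zeta\big((a_t-H_{t+1})/\mu\big)\quad(t<d),\qquad H=H_1.
\]
\begin{itemize}
\item[a)] $H$ is convex, continuously differentiable and $1$-Lipschitz, and $H\le\max_ta_t$. Along every line of unit speed, its derivative is $(4/\mu)$-Lipschitz.
\item[b)] If $a_t(q)\ge a_s(q)$ for all $s>t$, then $H(q)$ and $\nabla H(q)$ are determined by $q$ and $a_1,\dots,a_t$, and $H(q)\ge a_t(q)-(t-1)\mu$.
\end{itemize}
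\end{lemma}
\begin{proof}
a) The map $(a,b)\mapsto b+\mu\zeta((a-b)/\mu)$ is convex and continuously differentiable. Its partial derivatives are nonnegative and sum to one, and its value lies in $[\max\{a,b\}-\mu,\max\{a,b\}]$. By backward induction, each $H_t$ is convex, continuously differentiable and $1$-Lipschitz, with $H_t\le\max_{s\ge t}a_s$.

Restrict all functions to a line of unit speed. Then
\[
H_t'=\lambda a_t'+(1-\lambda)H_{t+1}',\qquad\lambda=\exp\big(\min\{0,(a_t-H_{t+1})/\mu\}\big).
\]
The function $\log\lambda$ is $(2/\mu)$-Lipschitz, so $|\lambda'|\le2\lambda/\mu$ almost everywhere. If $H_{t+1}'$ is $(4/\mu)$-Lipschitz, then $H_t'$ is Lipschitz and, almost everywhere,
\[
|H_t''|\le|\lambda'|\,|a_t'-H_{t+1}'|+(1-\lambda)|H_{t+1}''|\le\frac{4\lambda}\mu+\frac{4(1-\lambda)}\mu=\frac4\mu.
\]
The induction starts from $H_d''=0$.

b) If $t<d$, then $H_{t+1}(q)\le\max_{s>t}a_s(q)\le a_t(q)$. Hence $H_t$ and $a_t$ have the same value and gradient at $q$, which is also true for $t=d$. The remaining steps of the recursion involve only $a_1,\dots,a_{t-1}$, and each lowers the value by at most $\mu$.
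\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
Take $R$ and $g_1,\dots,g_d$ from Lemma~\ref{lem:cube}, and set
\[
\tau=\sqrt{W/M},\qquad\rho=\tau R,\qquad\mu=\frac\rho{2d},\qquad c=\frac{L\mu^\nu}5.
\]
At the $t$-th query $q_t$, choose an unused index $i$ that maximizes $|\inner{g_i}{q_t}|$. Let $a_t=\pm\inner{g_i}{\cdot}$, with the sign chosen so that $a_t(q_t)\ge0$. Whatever the later choices are, $a_s(q_t)\le a_t(q_t)$ for $s>t$. By Lemma~\ref{lem:smooth}(b), we can therefore answer with the value and gradient at $q_t$ of the final function $f_0:=cH$.

We continue until $a_d$ is defined. If the method stops after fewer than $d$ queries, we use its output for all remaining points $q_t$. In either case,
\begin{equation}\label{eq:high}
H(q_t)>-d\mu=-\rho/2\qquad(t=1,\dots,d).
\end{equation}

Define $\chi$ by $\chi(0)=0$ and $\chi'(s)=\min\{1,\max\{0,2+2s/\rho\}\}$. This function is convex and nondecreasing. It is the identity on $[-\rho/2,\infty)$ and is constant on $(-\infty,-\rho]$. Let $f_1=c\,\chi\circ H$. By~\eqref{eq:high}, the functions $f_0$ and $f_1$ have the same value and gradient at every $q_t$.

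Both $H$ and $\chi\circ H$ are convex and $1$-Lipschitz. Along lines of unit speed, their derivatives are Lipschitz with constant at most $4/\mu+2/\rho\le5/\mu$. Thus, for $i\in\{0,1\}$ and $s=\|x-y\|$,
\[
\D_{f_i}(x\|y)\le c\min\Big\{2s,\frac{5s^2}{2\mu}\Big\}\le\frac{5c}{2\mu^\nu}s^{1+\nu}=\frac L2s^{1+\nu}.
\]
So $f_0,f_1\in\cF_\nu(L)$. Lemmas~\ref{lem:cube} and~\ref{lem:smooth}(a) give a point of $X$ with $w\le W$ and $H\le-\rho$. This point minimizes $f_1$, so the instance $f_1$ has $w_*\le W$. The same lemmas with $\tau=1$ give $\min_Xf_0\le-cR$.

Suppose that the method stops on $f_1$ after fewer than $d$ queries. Then it stops on $f_0$ with the same output $q_d$. By~\eqref{eq:high} and $\rho\le R$,
\[
f_0(q_d)-\min_Xf_0\ge\frac{cR}2=\frac L{10}\Big(\frac{\tau}{2d}\Big)^\nu R^{1+\nu}\ge\frac{L\,W^{\nu/2}M^{1/2}}{2000\,d^{(1+3\nu)/2}}>\varepsilon.
\]
This contradicts soundness.
\end{proof}

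\subsection{From stopping rules to certificates}
We use the conjugate correspondence theorem~\cite[Theorem 5.26]{Bec17}. The conjugate of a convex $L$-smooth function on $\R^n$ is $(1/L)$-strongly convex for the dual norm. Conversely, the conjugate of a closed proper function that is $(1/L)$-strongly convex for the dual norm is finite and $L$-smooth.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:complete}}]
Let $q_0=y$, let $q_1,\dots,q_T$ be the queries, and set $\ell_i=\ell_f(\cdot;q_i)$ and $\bar m=\max_i\ell_i$. Fix $u\in X$ and define
\[
g(x)=\tfrac12f(2x-u)+\tfrac12\bar m(u),\qquad\tilde f=(\max\{f^*,g^*\})^*.
\]
Then $g\in\cF_1(2L)$, and $g(x)\ge\frac12\ell_i(2x-u)+\frac12\ell_i(u)=\ell_i(x)$ for every $i$. The function $\max\{f^*,g^*\}$ is closed and $(1/(2L))$-strongly convex. It is bounded above by each $\ell_i^*$, so it is proper. It follows that $\tilde f\in\cF_1(2L)$ and
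\[
\ell_i\le\tilde f\le\min\{f,g\}\qquad(i=0,\dots,T).
\]
In particular, $\tilde f$ and $f$ have the same value and gradient at every $q_i$. The method therefore outputs $y$ on $\tilde f$ as well. By soundness,
\[
\phi(y)-\frac\varepsilon2\le(\tilde f+h)\Big(\frac{y+u}2\Big)\le(g+h)\Big(\frac{y+u}2\Big)\le\frac12\phi(y)+\frac12\big(\bar m(u)+h(u)\big).
\]
Since $u$ was arbitrary, $\phi(y)-\min(\bar m+h)\le\varepsilon$. Finally, the problem $\min\{s+h(x):\ell_i(x)\le s\text{ for all }i\}$ satisfies Slater's condition. Its Lagrange multipliers are nonnegative and sum to one, and they define a convex combination $m$ of the $\ell_i$ with $\min(m+h)=\min(\bar m+h)$.
\end{proof}

\end{document}
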